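# A logarithmic limit on the robustness of identifying the probability of necessity with ordinal outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

For an outcome with $J\ge 3$ ordered levels, Zhang, Geng, Li and Ding identify the probability of necessity from the marginal distributions of the potential outcomes. They assume that the treatment raises the outcome by zero or one level. We ask how much more robust another assumption can be. Suppose that a fraction $\varepsilon$ of the treated units is exempt from the assumption, and consider the worst-case width of the identified set, averaged over the treated units. For the incremental assumption this width is exactly $\min\{1,(2J-1)\varepsilon\}$. We then consider all assumptions that imply monotonicity and fit every pair of marginals that the incremental assumption fits. For $\varepsilon\le 1/J$, we prove that each of them has width at least a constant times $\varepsilon\log J$, and we construct one that attains this order. With $n$ draws from each marginal, the same construction reduces the minimax sampling error from order $\min(1,J/\sqrt n)$ to order $\min(1,\sqrt{J/n})$, which is also optimal in this class.

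## 1 Introduction to the robustness of backward-looking causal inference

The probability of necessity describes what would have happened to a treated unit without the treatment, given its observed outcome. It depends on the joint distribution of the potential outcomes, whereas data reveal at best the two marginals. For a binary outcome, monotonicity closes this gap (Pearl, 1999; Tian and Pearl, 2000). For an ordinal outcome it does not. Zhang et al. (2024) restored identification by also requiring that no unit gain more than one level.

Later work has extended this assumption and offered alternatives. Hashimoto et al. (2026) carried it to multivalued treatments and observed that it imposes the smallest possible number of linear constraints. They also used linear programming to obtain bounds when it holds only with a given probability. He and Li (2026) and Liang (2026) identified the joint distribution through a copula and through a regularized form of rank preservation, respectively. Exempting a fraction of units from an assumption is an established form of sensitivity analysis (Horowitz and Manski, 1995; Masten and Poirier, 2020; Duarte, 2026).

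These analyses start from a given assumption. We instead optimize over the assumption. The candidates are all assumptions that imply monotonicity and are no easier to falsify than the incremental one. They may be nonlinear or discontinuous. When the exempt fraction $\varepsilon$ is at most $1/J$, we obtain three results.

1. Every candidate magnifies $\varepsilon$, in the worst case, by a factor of order at least $\log J$. This holds even for threshold events, and even if the exempt units obey monotonicity.
2. An explicit hierarchical assumption has a factor of order $\log J$, compared with order $J$ for the incremental assumption. It has no testable implication beyond those of monotonicity.
3. The hierarchical assumption also has the best minimax estimation rate among the candidates.

Equivalently, we study how stably one can select a monotone coupling of two stochastically ordered distributions. Particular selections have been studied for their extremal properties (Nutz and Wang, 2022; Ley, 2025; Côté and Wang, 2026), and Kumabe and Yoshida (2023) studied Lipschitz algorithms for approximate matching. We show that the best Lipschitz constant of an exact selection on $J$ points, in total variation, has order $\log J$. We are not aware of an earlier proof of either the lower or the upper bound.

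## 2 Potential outcomes and approximately correct assumptions

### 2.1 The probability of necessity and the incremental assumption

Let $Z$ be a binary treatment, and let the potential outcomes $Y_1,Y_0$ take values in $\{0,\ldots,J-1\}$. We take $J\ge3$ unless stated otherwise. All probabilities involving potential outcomes are conditional on $Z=1$. Write
$$
q_{k\ell}=\mathrm{pr}(Y_1=k,Y_0=\ell),\qquad p_k=\mathrm{pr}(Y_1=k),\qquad r_\ell=\mathrm{pr}(Y_0=\ell),
$$
and $Q=(q_{k\ell})$. For an event $\omega_0$ determined by $Y_0$, the probability of necessity is
$$
\mathrm{PN}_Q(\omega_0,y)=\mathrm{pr}(\omega_0\mid Y_1=y).
$$
Like Zhang et al. (2024), we take $p$ and $r$ as identified and use no other information about $Q$.

The norm $\|\cdot\|$ is the sum of absolute entries, and $\log$ is the natural logarithm. We write $Q(S)$ for the mass of a set $S$ of cells, and $E_{k\ell}$ for the point mass at $(k,\ell)$. For $x=0,\ldots,J$, put $\delta_x=\sum_{j<x}(r_j-p_j)$, so that $p_k=r_k+\delta_k-\delta_{k+1}$.

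**Assumption 1 (monotonicity).** $Y_0\le Y_1$.

**Assumption 2 (monotonic incremental treatment effect).** $0\le Y_1-Y_0\le1$.

Under Assumption 1, $\delta_x$ is the mass that crosses the cut between levels $x-1$ and $x$:
$$
\delta_x=Q\{(k,\ell):\ell<x\le k\}. \tag{1}
$$
Under Assumption 2, the only entries that can be nonzero are therefore
$$
q_{k,k-1}=\delta_k,\qquad q_{kk}=p_k-\delta_k=r_k-\delta_{k+1}. \tag{2}
$$
This is Lemma 1 of Zhang et al. (2024). The marginals compatible with Assumption 2 form the convex set
$$
\mathcal C=\{(p,r):0\le\delta_k\le p_k\text{ for all }k\}=\{(p,r):0\le\delta_{k+1}\le r_k\text{ for all }k\}.
$$

### 2.2 Comparing assumptions by the width of the identified set

We represent an assumption by the set $\mathcal M$ of probability matrices that satisfy it. Let $\mathcal M_{\rm inc}$ represent Assumption 2. Call $\mathcal M$ *eligible* if

- every member of $\mathcal M$ satisfies Assumption 1, and
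- every $(p,r)\in\mathcal C$ is the pair of marginals of some member of $\mathcal M$.

**Example 1.** Suppose that $\mathcal M$ only requires certain cells to be zero. Point-mass marginals show that an eligible $\mathcal M$ of this kind must allow all cells $(k,k)$ and $(k,k-1)$. Hence it contains $\mathcal M_{\rm inc}$.

**Example 2.** Rank preservation requires the support of $Q$ to be totally ordered in the coordinatewise order. The cells in (2) have this property. Thus rank preservation together with monotonicity is eligible and contains $\mathcal M_{\rm inc}$.

Exempting a fraction $\varepsilon$ of the treated units gives the model
$$
\mathcal M^\varepsilon=\{(1-\varepsilon)A+\varepsilon R:\ A\in\mathcal M,\ R\text{ any probability matrix}\},
$$
which increases with $\varepsilon$. For $Q,Q'$ with the same marginals, define
$$
d(Q,Q')=\sum_{y:p_y>0}p_y\max_{\omega_0}\big|\mathrm{PN}_Q(\omega_0,y)-\mathrm{PN}_{Q'}(\omega_0,y)\big|=\tfrac12\|Q-Q'\|.
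$$
This is the expected disagreement between the attributions made for a randomly chosen treated unit. Let $d_{\rm thr}\le d$ be the same quantity with the maximum restricted to the threshold events $\{Y_0<x\}$. The *width* of $\mathcal M$ is
$$
W(\mathcal M,\varepsilon)=\sup\{d(Q,Q'):Q,Q'\in\mathcal M^\varepsilon\text{ have the same marginals}\}.
$$
An assumption identifies all probabilities of necessity exactly when $W(\mathcal M,0)=0$. Even with known marginals, every procedure has worst-case error at least $W(\mathcal M,\varepsilon)/2$ over $\mathcal M^\varepsilon$.

## 3 Lower and upper bounds on the width

### 3.1 A lower bound for all eligible assumptions

We begin with an elementary benchmark.

**Proposition 1.** *For $0\le\varepsilon\le1$, $W(\mathcal M_{\rm inc},\varepsilon)=\min\{1,(2J-1)\varepsilon\}$.*

The factor $J$ arises because (2) reads one unit that crosses the whole scale as $J-1$ units that each move one level. Enlarging $\mathcal M$ cannot reduce its width, so the assumptions in Examples 1 and 2 do no better. Our main result limits what any other eligible assumption can achieve.

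**Theorem 1.** *Let $\mathcal M$ be eligible and $0<\varepsilon\le1/2$. There are $Q,Q'\in\mathcal M^\varepsilon$ that both satisfy Assumption 1, have the same marginals $(p,r)\in\mathcal C$, and satisfy*
$$
d_{\rm thr}(Q,Q')\ \ge\ \frac{\varepsilon}{36}\,\log\min(J,1/\varepsilon).
$$

No unit is harmed under either law, and their common marginals pass the falsification test of Zhang et al. (2024).

The proof draws the $\delta_x$ at random, with much less mass crossing the coarse cuts of a dyadic partition than the fine cuts. On average, a change at fine cuts can then barely affect which units cross a coarser cut. This forces some disturbance to be passed through every scale, and at each scale it changes the attribution for a new group of units. The geometric separation of scales is in the spirit of the chronogram method of Fredman and Saks (1989).

### 3.2 An assumption that attains the lower bound

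Start with the block $\{0,\ldots,J-1\}$. Recursively split each block $B$ with $b\ge2$ levels into a lower half $L$ with $\lceil b/2\rceil$ levels and an upper half $H$. The resulting tree has depth $h=\lceil\log_2J\rceil$. Write $Y<B$ or $Y>B$ when $Y$ lies below or above all levels of $B$.

**Assumption 3 (hierarchical treatment effect).** Assumption 1 holds, and every block $B$ satisfies the following conditions, with $L=H=B$ for a singleton.

(i) $\mathrm{pr}(Y_0\in L,\,Y_1>B)\ \mathrm{pr}(Y_0<B,\,Y_1\in H)=0$.

(ii) $Y_0$ and $Y_1$ are independent given $\{Y_0\in B,\,Y_1>B\}$, and also given $\{Y_0<B,\,Y_1\in B\}$, whenever the event has positive probability.

Condition (i) gives priority to moves within a block: outsiders enter its upper half only if nobody from its lower half passes beyond it. Condition (ii) says that origin and destination are unrelated among the units that leave a block, and among those that enter it. For $J=2$ both conditions are automatic, so Assumption 3 becomes ordinary monotonicity.

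The identification formula is a recursion, which we define for arbitrary nonnegative vectors $p,r$. Each block carries a vector $u^B$ of unmatched control mass and a vector $v^B$ of unmatched treated mass. Both are supported on $B$, and their totals are $U_B$ and $V_B$. For $B=\{k\}$, set
$$
q_{kk}=\min(p_k,r_k),\qquad u^B_k=(r_k-p_k)_+,\qquad v^B_k=(p_k-r_k)_+. \tag{3}
$$
For a larger block $B=L\cup H$, put $m_B=\min(U_L,V_H)$. With the convention $0/0=0$, set
$$
\begin{aligned}
q_{k\ell}&=m_B\,\frac{v^H_k}{V_H}\,\frac{u^L_\ell}{U_L}\qquad(k\in H,\ \ell\in L),\\
u^B&=\Big(1-\frac{m_B}{U_L}\Big)u^L+u^H,\qquad v^B=v^L+\Big(1-\frac{m_B}{V_H}\Big)v^H .
\end{aligned} \tag{4}
$$
Each cell with $k>\ell$ is filled exactly once. Let $\Phi(p,r)$ be the resulting lower triangular matrix. Step (3) is the diagonal of the classical maximal coupling, and matching within nested cells is a standard device in transport theory (e.g., Fournier and Guillin, 2015). Here the matching is restricted to one direction.

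**Theorem 2.**

*(a) Let $p,r$ be probability vectors with $\delta_x\ge0$ for all $x$. Exactly one matrix with these marginals satisfies Assumption 3, namely $\Phi(p,r)$.*

*(b) For all nonnegative vectors $p,r,\tilde p,\tilde r$,*
$$
\|\Phi(p,r)-\Phi(\tilde p,\tilde r)\|\le(2h+1)\big(\|p-\tilde p\|+\|r-\tilde r\|\big).
$$

*(c) The set $\mathcal M_{\rm hier}$ defined by Assumption 3 is eligible, and $W(\mathcal M_{\rm hier},\varepsilon)\le(4h+3)\varepsilon$.*

Together, Theorems 1 and 2 determine the best possible order.

**Corollary 1.** *For $0<\varepsilon\le1/J$,*
$$
\frac{\varepsilon\log J}{36}\ \le\ \inf_{\mathcal M\ \rm eligible}W(\mathcal M,\varepsilon)\ \le\ \big(4\lceil\log_2J\rceil+3\big)\varepsilon .
$$
*Moreover, consider the maps that assign a monotone coupling to every stochastically ordered pair of distributions on $J$ points. Their smallest Lipschitz constant in total variation has order $\log J$.*

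### 3.3 Estimation from finite samples

Suppose that we observe two independent samples of size $n$, one from $p$ and one from $r$, as in a randomized experiment. An estimator $T$ reports a distribution $T(\cdot,y)$ of $Y_0$ for each $y$. Define the minimax risk
$$
\rho(\mathcal M,\varepsilon,n)=\inf_T\sup_{Q\in\mathcal M^\varepsilon}E\sum_{y:p_y>0}p_y\max_{\omega_0}\big|T(\omega_0,y)-\mathrm{PN}_Q(\omega_0,y)\big| .
$$
The symbol $\asymp$ denotes equality up to universal constant factors.

**Theorem 3.** *For $J\ge3$, $n\ge1$ and $0\le\varepsilon\le1/J$,*
$$
\rho(\mathcal M_{\rm inc},\varepsilon,n)\asymp\min\Big(1,\ \varepsilon J+\frac J{\sqrt n}\Big),
$$
*whereas*
$$
\rho(\mathcal M_{\rm hier},\varepsilon,n)\asymp\inf_{\mathcal M\ \rm eligible}\rho(\mathcal M,\varepsilon,n)\asymp\min\Big(1,\ \varepsilon\log J+\sqrt{\frac Jn}\Big).
$$

The second rate is attained by applying $\Phi$ to the empirical marginals and normalizing the rows. When $\varepsilon=0$, uniform consistency requires $n/J^2\to\infty$ under Assumption 2, but only $n/J\to\infty$ under Assumption 3.

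## 4 Illustration

The Lalonde data in Table 1 of Zhang et al. (2024) give $p=(0.243,0.173,0.584)$ and $r=(0.397,0.119,0.484)$. Assumptions 2 and 3 yield, respectively,
$$
\begin{pmatrix}0.243&0&0\\0.154&0.019&0\\0&0.099&0.484\end{pmatrix},\qquad
\begin{pmatrix}0.243&0&0\\0.054&0.119&0\\0.099&0&0.484\end{pmatrix}.
$$
In the second matrix, about 10% of the units violate Assumption 2. That is enough to move $\mathrm{PN}(Y_0=0,1)$ from $0.89$ to $0.31$. These two values are the endpoints of the bounds under monotonicity reported in that paper.

The gain in robustness appears on longer scales. The following table compares the worst-case widths when 1% of the units are exempt.

| | $J=5$ | $J=11$ | $J=31$ | $J=101$ |
|---|---|---|---|---|
| Assumption 2, exact width | 0.09 | 0.21 | 0.61 | 1.00 |
| Assumption 3, upper bound | 0.15 | 0.19 | 0.23 | 0.31 |

Each row measures sensitivity to departures from its own assumption. The table does not indicate which assumption is more plausible in an application.

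## 5 Discussion of the scope of the lower bound

Both parts of eligibility are needed. If two members of $\mathcal M^\varepsilon$ share their marginals, then each marginal of their components in $\mathcal M$ differs by at most $2\varepsilon/(1-\varepsilon)$ in norm. Hence independence of $Y_0$ and $Y_1$, which gives up monotonicity, has width at most $3\varepsilon$. The assumption $Y_1=Y_0$, which does not fit all of $\mathcal C$, has width at most $2\varepsilon$.

Theorem 1 also has a consequence for real-valued outcomes. Take a monotone assumption that fits all stochastically ordered marginals, and restrict it to laws on $J\ge\max(3,1/\varepsilon)$ points. For $\varepsilon\le1/2$ its width is at least $\varepsilon\log(1/\varepsilon)/36$, so it cannot be $O(\varepsilon)$. All results also hold for the probability of causation $\mathrm{pr}(\omega_0\mid Y_1=y)$, after dropping the conditioning on $Z=1$.

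Our bounds are worst-case over the marginals, and we have not optimized their constants. Theorems 1 and 2 match in order whenever $\varepsilon\le J^{-c}$ for a fixed $c>0$. When $J$ exceeds every power of $1/\varepsilon$, we have not determined where the optimal width lies between the orders $\varepsilon\log(1/\varepsilon)$ and $\min(1,\varepsilon\log J)$.

## Supplementary material

Section A proves Proposition 1. Section B proves Theorem 1. Section C proves Theorem 2 and Corollary 1. Section D proves Theorem 3.

## A Proof of Proposition 1

**Step 1: the upper bound.** Let $\Lambda Q$ be the possibly signed matrix obtained by applying (2) to the marginals of $Q$. The map $\Lambda$ is linear and fixes every member of $\mathcal M_{\rm inc}$. Suppose that $Q=(1-\varepsilon)A+\varepsilon R$ and $Q'=(1-\varepsilon)A'+\varepsilon R'$ have the same marginals, with $A,A'\in\mathcal M_{\rm inc}$. Then $\Lambda Q=\Lambda Q'$, so
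$$
Q-Q'=\varepsilon(I-\Lambda)(R-R').
$$
Direct calculation gives $\|\Lambda E_{k\ell}\|=2(k-\ell)-1$ for $k>\ell$, and $\|\Lambda E_{k\ell}\|=2(\ell-k)+1$ for $k\le\ell$. Hence
$$
\|(I-\Lambda)E_{0,J-1}\|\le2J,\qquad \|(I-\Lambda)E_{k\ell}\|\le2J-2\ \text{ for all other cells}. \tag{A.1}
$$
The matrix $R-R'$ is an average of differences of two point masses. Each difference is zero or involves two distinct cells. Thus $\|Q-Q'\|\le(4J-2)\varepsilon$.

**Step 2: attainment.** For $\varepsilon\le1/(2J-1)$, put $\lambda=1-(2J-1)\varepsilon$ and
$$
Q=\lambda E_{00}+\varepsilon\,\mathrm{diag}(1,2,\ldots,2,1)+\varepsilon E_{J-1,0},\qquad
Q'=\lambda E_{00}+2\varepsilon\sum_{k=1}^{J-1}E_{k,k-1}+\varepsilon E_{0,J-1}.
$$
Both matrices lie in $\mathcal M_{\rm inc}^\varepsilon$, and they have the same marginals. After removing $\lambda E_{00}$, their supports are disjoint. Hence $d(Q,Q')=(2J-1)\varepsilon$. For larger $\varepsilon$ the width remains $1$, because the model increases with $\varepsilon$. ∎

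## B Proof of Theorem 1

Put $\eta=\varepsilon/(1-\varepsilon)\le1$. Let $t\ge0$ be the largest integer with $4^t\le J$ and $400^t\eta\le1$. Since $1/\eta\ge1/(2\varepsilon)$, maximality gives $\min(J,1/\varepsilon)\le2\cdot400^{t+1}\le e^{6(t+2)}$. Therefore
$$
\log\min(J,1/\varepsilon)\le36\max(1,t/4).
$$
It suffices to construct one pair with $d_{\rm thr}\ge\varepsilon$ and, when $t\ge1$, another with $d_{\rm thr}\ge\varepsilon t/4$.

For the first pair, take $A\in\mathcal M$ with marginals in $\mathcal C$, and set
$$
Q=(1-\varepsilon)A+\tfrac\varepsilon2(E_{10}+E_{21}),\qquad Q'=(1-\varepsilon)A+\tfrac\varepsilon2(E_{11}+E_{20}).
$$
These laws are monotone and have the same marginals, which lie in $\mathcal C$ by convexity. The event $\{Y_0<1\}$ contributes $\varepsilon/2$ in each of rows 1 and 2, so $d_{\rm thr}\ge\varepsilon$.

From now on assume $t\ge1$ and put $K=4^t$. Intervals denote sets of integers. A *dyadic interval* is a set $[c,c+2^i)\subseteq[0,K)$ with $2^i$ dividing $c$.

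### B.1 Constructing random marginals

For $1\le x<K$, let $\nu(x)$ be the largest $j$ such that $2^j$ divides $x$, and put $N_x=10^{2t-\nu(x)}$. Let the $\xi_x$ be independent, with $\xi_x$ uniform on $\{0,\ldots,N_x-1\}$. For $a\in[0,K)$, define
$$
\delta^a_x=\eta\{\xi_x+1(x>a)\}\quad(1\le x<K),\qquad \delta^a_x=0\quad\text{otherwise}.
$$
Let $r$ be uniform on $[0,K)$. For $1\le x<K$,
$$
0\le\delta^a_x\le\eta N_x\le100^t\eta\le1/K .
$$
Thus each possible value $\delta$ of $\delta^a$, together with $r$, determines a pair in $\mathcal C$. For each of these finitely many values, fix a matrix $A(\delta)\in\mathcal M$ with those marginals. It is monotone and supported on $[0,K)^2$. For a set $S$ of cells, define
$$
G_a(S)=\eta^{-1}E\{A(\delta^a)(S)\}.
$$
By (1),
$$
G_a\big([x,K)\times[0,x)\big)=E(\xi_x)+1(x>a)\qquad(1\le x<K). \tag{B.1}
$$

**Lemma S1.** *Let $a,b$ lie in one dyadic interval of length $2^i$, and let $1\le z<K$ satisfy $\nu(z)\ge i$. Then $|G_a(S)-G_b(S)|\le1/8$ for every $S\subseteq[z,K)\times[0,z)$.*

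*Proof.* Assume $a<b$. By (1), the function $\delta\mapsto\eta^{-1}A(\delta)(S)$ takes values in $[0,N_z]$. Its expectations under the laws of $\delta^a$ and $\delta^b$ thus differ by at most $N_z$ times the total variation distance between these laws.

The two product laws differ only in the coordinates $x\in(a,b]$. In each such coordinate, a uniform distribution on $N_x$ points is shifted by one step. The distance is therefore at most $\sum_{a<x\le b}1/N_x$.

All these $x$ have $\nu(x)<i$, and at most $2^{i-1-j}$ of them have $\nu(x)=j$. Since $N_z\le10^{2t-i}$,
$$
|G_a(S)-G_b(S)|\le\sum_{j=0}^{i-1}2^{i-1-j}10^{j-i}\le\frac1{10}\sum_{s\ge0}5^{-s}=\frac18. \qquad\blacksquare
$$

### B.2 Finding a discrepancy at each scale

**Lemma S2.** *Let $B$ be a dyadic interval of length $2^i$, where $i\ge2$. There are a dyadic interval $B'\subset B$ of length $2^{i-2}$, a set of rows $R\subseteq B\setminus(B'\cup\{0\})$, and a threshold $x$ such that*
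$$
\big|G_a(R\times[0,x))-G_0(R\times[0,x))\big|\ge1/4\qquad\text{for every }a\in B'.
$$

*Proof.* Write $B=[c,z)$, and let $x=c+2^{i-1}$, so that $\nu(x)=i-1$. Put $L=[c,x)$ and $H=[x,z)$, and split $H$ into halves $H_1,H_2$. For $R\subseteq H$, let
$$
g_R(a)=G_a(R\times[0,x))-G_0(R\times[0,x)).
$$

Take $a\in L$ and $b\in H$. By (B.1), $G_a-G_b$ gives mass $1$ to $[x,K)\times[0,x)$. The part $[z,K)\times[0,x)$ is empty if $z=K$. Otherwise $\nu(z)\ge i$, and Lemma S1 bounds its contribution by $1/8$. Hence
$$
g_H(a)-g_H(b)\ge7/8\qquad(a\in L,\ b\in H). \tag{B.2}
$$
Applying Lemma S1 to the interval $H$ and the cut $x$ gives
$$
|g_{H_1}(b)-g_{H_1}(b')|\le1/8\qquad(b,b'\in H). \tag{B.3}
$$

We claim that at least one of the following holds:

1. $|g_H|\ge1/4$ throughout $L$;
2. $|g_{H_2}|\ge1/4$ throughout $H_1$;
3. $|g_{H_1}|\ge1/4$ throughout $H_2$.

If all three fail, there are $a\in L$, $b_1\in H_1$ and $b_2\in H_2$ for which $|g_H(a)|$, $|g_{H_2}(b_1)|$ and $|g_{H_1}(b_2)|$ are all below $1/4$. By (B.3), $|g_{H_1}(b_1)|<3/8$. Since $g_H=g_{H_1}+g_{H_2}$, we get $|g_H(b_1)|<5/8$. Then $g_H(a)-g_H(b_1)<7/8$, contradicting (B.2).

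In case 1, take $R=H$ and let $B'$ be the lower half of $L$. In case 2, take $(R,B')=(H_2,H_1)$. In case 3, take $(R,B')=(H_1,H_2)$. ∎

### B.3 Constructing two laws with the same marginals

**Step 1: add the discrepancies.** Start from $[0,K)$ and apply Lemma S2 $t$ times, each time to the interval just obtained. The last interval is a singleton $\{a\}$. The resulting row sets $R_1,\ldots,R_t$ are pairwise disjoint, and none contains $a$ or $0$.

Let $x_1,\ldots,x_t$ be the thresholds, and put $S_s=R_s\times[0,x_s)$. Then
$$
E\sum_{s=1}^t\big|A(\delta^a)(S_s)-A(\delta^0)(S_s)\big|\ \ge\ \eta\sum_{s=1}^t|G_a(S_s)-G_0(S_s)|\ \ge\ \frac{\eta t}4 .
$$
Fix a value of $\xi$ for which the sum inside the expectation is at least $\eta t/4$.

**Step 2: equalize the marginals.** Define
$$
Q=(1-\varepsilon)A(\delta^a)+\varepsilon E_{a0},\qquad Q'=(1-\varepsilon)A(\delta^0)+\varepsilon E_{00}.
$$
Both are monotone members of $\mathcal M^\varepsilon$, and they have the same column sums. Recall that $(1-\varepsilon)\eta=\varepsilon$. For $1\le x<K$, the mass crossing cut $x$ under $Q$ is
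$$
\varepsilon\{\xi_x+1(x>a)\}+\varepsilon1(x\le a)=\varepsilon(\xi_x+1),
$$
which is also the mass crossing it under $Q'$. No mass crosses the other cuts. Hence the row sums agree too. The marginals of $Q'$ lie in $\mathcal C$ by convexity.

**Step 3: bound the distance.** The two added point masses lie outside every $R_s$. Using the threshold $x_s$ for the rows in $R_s$ gives
$$
d_{\rm thr}(Q,Q')=\sum_y\max_x\Big|\sum_{\ell<x}(q_{y\ell}-q'_{y\ell})\Big|\ \ge\ \sum_{s=1}^t|Q(S_s)-Q'(S_s)|\ \ge\ \frac{\varepsilon t}4 .\qquad\blacksquare
$$

## C Proof of Theorem 2 and Corollary 1

### C.1 Proving existence and identification

Write $(r-p)(I)=\sum_{j\in I}(r_j-p_j)$. Initial and final segments of a block may be empty.

**Lemma S3.** *For nonnegative $p,r$ and every block $B$, we have $U_B-V_B=(r-p)(B)$ and*
$$
U_B=\max_{I\text{ final segment of }B}(r-p)(I),\qquad V_B=\max_{I\text{ initial segment of }B}(p-r)(I).
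$$

*Proof.* Singletons follow from (3). By (4), $U_B=U_L+U_H-m_B$ and $V_B=V_L+V_H-m_B$. This gives the first identity by induction. It also gives
$$
U_B=\max\{U_H,\ U_L+(r-p)(H)\},\qquad V_B=\max\{V_L,\ V_H+(p-r)(L)\},
$$
from which the other two identities follow by induction. ∎

**Step 1: existence.** Let $Q=\Phi(p,r)$. Induction in (3) and (4) shows that, for $k,\ell\in B$,
$$
u^B_\ell=r_\ell-\sum_{j\in B}q_{j\ell},\qquad v^B_k=p_k-\sum_{j\in B}q_{kj}.
$$
If $p,r$ are probability vectors with all $\delta_x\ge0$, Lemma S3 gives $U=V=0$ at the root. So $Q$ has marginals $(p,r)$. Since $Q$ is lower triangular,
$$
u^B_\ell=\mathrm{pr}(Y_0=\ell,\,Y_1>B),\qquad v^B_k=\mathrm{pr}(Y_1=k,\,Y_0<B)\qquad(k,\ell\in B). \tag{C.1}
$$
For a singleton, the two factors in condition (i) are $(r_k-p_k)_+$ and $(p_k-r_k)_+$. For a larger block they are $U_L-m_B$ and $V_H-m_B$. In both cases their product is zero.

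For condition (ii), fix $B$ and $k>B$. Let $L'\cup H'$ be the smallest block containing $B$ and $k$. Then $B\subseteq L'$ and $k\in H'$. By (4), row $k$ restricted to $B$ is a multiple of $u^{L'}$ restricted to $B$, which in turn is a multiple of $u^B$.

The submatrix with columns in $B$ and rows above $B$ therefore has rank at most one. This is the first independence statement. The second follows in the same way from $v^B$.

**Step 2: uniqueness.** Let $Q$ satisfy Assumption 3, and now define $u^B,v^B$ by (C.1). For $B=\{k\}$, monotonicity gives $u^B_k=r_k-q_{kk}$ and $v^B_k=p_k-q_{kk}$. Condition (i) then forces (3).

For $B=L\cup H$, put $m=\mathrm{pr}(Y_0\in L,Y_1\in H)$. The numbers $U_L-m$ and $V_H-m$ are nonnegative, and their product is zero by (i). Thus $m=\min(U_L,V_H)$.

Suppose $m>0$, and take $k\in H$ and $\ell\in L$. Condition (ii), applied to $L$ and to $H$ respectively, gives
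$$
q_{k\ell}=\mathrm{pr}(Y_1=k,Y_0\in L)\,\frac{u^L_\ell}{U_L},\qquad \mathrm{pr}(Y_1=k,Y_0\in L)=m\,\frac{v^H_k}{V_H}.
$$
This is the first line of (4), which also holds when $m=0$. Subtracting the column and row sums of this submatrix from $u^L$ and $v^H$ gives the second line. By induction, $Q=\Phi(p,r)$. This proves (a).

### C.2 Proving the Lipschitz bound

**Lemma S4.** *For nonnegative vectors $a,b$ with totals $\alpha,\beta$, put $m=\min(\alpha,\beta)$ and*
$$
F(a,b)=\big((1-m/\alpha)a,\ (1-m/\beta)b\big),\qquad \Gamma(a,b)=\frac{ba^{\rm T}}{\max(\alpha,\beta)}.
$$
*Then $F$ is $1$-Lipschitz and $\Gamma$ is $2$-Lipschitz for $\|\cdot\|$.*

*Proof.* Both maps are continuous. Where $\alpha>\beta$, we have $F=(a-\beta a/\alpha,0)$ and $\Gamma=ba^{\rm T}/\alpha$. With $e_i$ denoting a unit vector,
$$
\frac{\partial F}{\partial a_i}=\Big(\big(1-\tfrac\beta\alpha\big)e_i+\tfrac{\beta}{\alpha^2}a,\ 0\Big),\qquad
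\frac{\partial F}{\partial b_j}=\Big(-\frac a\alpha,\ 0\Big),
$$
$$
\frac{\partial\Gamma}{\partial a_i}=\frac b\alpha\Big(e_i-\frac a\alpha\Big)^{\rm T},\qquad
\frac{\partial\Gamma}{\partial b_j}=\frac{e_ja^{\rm T}}\alpha .
$$
Their norms are at most $1,1,2,1$, respectively. The region $\alpha<\beta$ is symmetric.

A segment that is not contained in $\{\alpha=\beta\}$ meets that set at most once, so integration along it proves the bounds. The remaining segments follow by continuity. ∎

Put $\kappa(B)=\sum_{j\in B}(|p_j-\tilde p_j|+|r_j-\tilde r_j|)$, and use tildes for quantities computed from $(\tilde p,\tilde r)$. We have
$$
\|u^B-\tilde u^B\|+\|v^B-\tilde v^B\|\le\kappa(B).
$$
This is immediate for singletons. It passes to larger blocks by Lemma S4, because $(u^B,v^B)$ consists of $F(u^L,v^H)$, $u^H$ and $v^L$.

The $H\times L$ submatrix is $\Gamma(u^L,v^H)$, so it changes by at most $2\kappa(B)$. The entry $q_{kk}$ changes by at most $\kappa(\{k\})$. Each level lies in at most $h$ blocks that are not singletons. Summing proves (b).

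### C.3 Proving the bound on the width and the corollary

Eligibility follows from (a). Let $Q=(1-\varepsilon)A+\varepsilon R$ have marginals $(p,r)$, where $A\in\mathcal M_{\rm hier}$. The map $\Phi$ is positively homogeneous, so it sends the marginals of $(1-\varepsilon)A$ to $(1-\varepsilon)A$. These marginals differ from $(p,r)$ by $2\varepsilon$ in total norm. Thus (b) gives
$$
\|\Phi(p,r)-Q\|\le2\varepsilon(2h+1)+\varepsilon=(4h+3)\varepsilon. \tag{C.2}
$$
Apply (C.2) to two laws with the same marginals. The triangle inequality and $d=\tfrac12\|\cdot\|$ then prove (c).

The display in Corollary 1 follows from (c) and Theorem 1. For its last statement, (b) supplies the upper bound. Conversely, suppose that a selection satisfies the inequality in (b), on ordered pairs of probability vectors, with constant $C$. Its image is eligible.

If two contaminated versions of selected matrices share their marginals, then the marginals of the selected matrices differ by at most $4\varepsilon/(1-\varepsilon)$ in total norm. The width is therefore at most $(2C+1)\varepsilon$. Theorem 1 with $\varepsilon=1/J$ gives $2C+1\ge(\log J)/36$. Also $C\ge1/2$, because taking a marginal does not increase the norm. Hence $C\ge(\log J)/144$. ∎

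## D Proof of Theorem 3

### D.1 A second stability bound

Theorem 2(b) would lose a factor $\log J$ in the sampling error. The next lemma avoids this loss.

**Lemma S5.** *For nonnegative $p,r,\tilde p,\tilde r$, let $\Delta_B$ be the maximum of $|(r-p)(I)-(\tilde r-\tilde p)(I)|$ over the initial and final segments $I$ of $B$. Then*
$$
\|\Phi(p,r)-\Phi(\tilde p,\tilde r)\|\le\|p-\tilde p\|+\|r-\tilde r\|+9\sum_{B\ne\rm root}\Delta_B .
$$

*Proof.* By Lemma S3, $U_B$ and $V_B$ each change by at most $\Delta_B$. Let $\pi^B=u^B/U_B$, taken to be uniform on $B$ if $U_B=0$. Put $s_B=\|\pi^B-\tilde\pi^B\|$, and define $s'_B$ in the same way from $v^B$. Both vanish on singletons. By (4), the $H\times L$ submatrix of a block $B$ changes by at most
$$
\Delta_L+\Delta_H+m_Bs_L+m_Bs'_H. \tag{D.1}
$$

Write $u^B=w_1\pi^L+w_2\pi^H$, where $w_1=U_L-m_B=(U_L-V_H)_+$ and $w_2=U_H$. Then $\|w-\tilde w\|\le2(\Delta_L+\Delta_H)$. Therefore
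$$
\begin{aligned}
U_Bs_B&\le\|u^B-\tilde u^B\|+|U_B-\tilde U_B|\\
&\le w_1s_L+w_2s_H+2\|w-\tilde w\|\\
&\le U_Ls_L+U_Hs_H-m_Bs_L+4(\Delta_L+\Delta_H).
\end{aligned}
$$
Sum over the blocks that are not singletons. The terms of the form $Us$ cancel, apart from a nonnegative term at the root on the left. Hence
$$
\sum_Bm_Bs_L\le4\sum_{B\ne\rm root}\Delta_B.
$$
The symmetric argument gives the same bound for $\sum_Bm_Bs'_H$. Summing (D.1) and adding the diagonal entries completes the proof. ∎

### D.2 Proving the upper bounds

Given a nonnegative matrix $\hat Q$, let $T$ consist of its normalized rows, with arbitrary distributions for zero rows. Writing $T_y,Q_y,\hat Q_y$ for rows, we have
$$
\|p_yT_y-Q_y\|\le\big|p_y-\|\hat Q_y\|\big|+\|\hat Q_y-Q_y\|\le2\|\hat Q_y-Q_y\|.
$$
The loss equals $\tfrac12\sum_y\|p_yT_y-Q_y\|$, so it is at most $\min(1,\|\hat Q-Q\|)$. Let $\hat p,\hat r$ be the empirical marginals. By the Cauchy–Schwarz inequality, $E\|\hat p-p\|$ and $E\|\hat r-r\|$ are at most $\sqrt{J/n}$.

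**Step 1: the incremental assumption.** Let $\hat Q$ be the positive part of the matrix given by (2) at $(\hat p,\hat r)$. By (A.1), $\|Q-\Lambda Q\|\le2J\varepsilon$ on $\mathcal M_{\rm inc}^\varepsilon$. Also $E|\hat\delta_k-\delta_k|\le(2n)^{-1/2}$. Hence
$$
E\|\hat Q-Q\|\le2J\varepsilon+\sqrt{J/n}+2J(2n)^{-1/2}.
$$

**Step 2: the hierarchical assumption.** Let $\hat Q=\Phi(\hat p,\hat r)$. We use the Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990). For $N$ independent draws from a distribution function $F$, it states that
$$
\mathrm{pr}\big(\sup|\hat F-F|>\lambda\big)\le2e^{-2N\lambda^2}.
$$
Integrating gives $E\sup|\hat F-F|\le\{\pi/(2N)\}^{1/2}$.

Fix a block $B$ with $p(B)>0$, and let $N$ be the number of draws from $p$ that fall in $B$. Apply this bound to those draws, conditionally on $N$. With $I$ ranging over the initial and final segments of $B$, we obtain
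$$
E\max_I|\hat p(I)-p(I)|\le\sqrt{\frac\pi2}\,\frac{E\sqrt N}n+E\Big|\frac Nn-p(B)\Big|\le3\sqrt{\frac{p(B)}n}.
$$
The bound is trivial when $p(B)=0$, and the same bound holds for $r$.

At depth $j$ there are at most $2^j$ blocks, and they are disjoint. The Cauchy–Schwarz inequality and $2^h<2J$ give
$$
E\sum_B\Delta_B\le\frac6{\sqrt n}\sum_{j=0}^h2^{j/2}\le30\sqrt{J/n}.
$$
Lemma S5 and (C.2) now yield $E\|\hat Q-Q\|\le(4h+3)\varepsilon+272\sqrt{J/n}$.

### D.3 Proving the lower bounds

Two laws with the same marginals generate the same data, so $\rho(\mathcal M,\varepsilon,n)\ge W(\mathcal M,\varepsilon)/2$. Proposition 1 and Theorem 1 therefore give the terms involving $\varepsilon$. Since $\mathcal M\subseteq\mathcal M^\varepsilon$, and the maximum of two lower bounds is at least half their sum, it remains to treat $\varepsilon=0$.

We use two standard facts (Tsybakov, 2009, Chapter 2). First, nonnegative functions with $f+f'\ge s$ satisfy
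$$
E_Pf+E_{P'}f'\ge s\{1-\mathrm{TV}(P,P')\}.
$$
Second, if $\chi^2(r,r')\le1/(4n)$, then samples of size $n$ from $r$ and from $r'$ are at total variation distance at most $1/2$. In both steps below, $p$ is uniform.

**Step 1: the incremental assumption.** Put $\theta=\min\{1,J/(2\sqrt n)\}$. Compare the two matrices (2) determined by $\delta\equiv0$ and by
$$
\delta_k=\theta\min(k,J-k)/J^2.
$$
Both pairs of marginals lie in $\mathcal C$. The first has uniform $r$, and the second has $|r_k-1/J|\le\theta/J^2$. The $\chi^2$ divergence is thus at most $\theta^2/J^2\le1/(4n)$.

The distance between the matrices is $\sum_k\delta_k=\theta\lfloor J^2/4\rfloor/J^2\ge2\theta/9$. Hence the risk is at least $\theta/18$.

**Step 2: an arbitrary eligible assumption.** Put $\theta^2=\min\{1,J/(8n)\}$. For $\sigma\in\{0,1\}^{\lfloor J/2\rfloor}$, indexed from zero, set
$$
r_{2i}=(1+\theta\sigma_i)/J,\qquad r_{2i+1}=(1-\theta\sigma_i)/J,
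$$
and give any remaining level mass $1/J$. Then $0\le\delta_k\le1/J$, so some member of $\mathcal M$ has these marginals.

For an estimator $T$, put $r^T=\sum_yp_yT_y$. Its loss is at least $\tfrac12\sum_i|r^T_{2i}-r_{2i}|$. Changing $\sigma_i$ from $0$ to $1$ moves $r_{2i}$ by $\theta/J$, with $\chi^2$ divergence $2\theta^2/J\le1/(4n)$.

By the two facts above, $E|r^T_{2i}-r_{2i}|$ is at least $\theta/(4J)$ on average over $\sigma$. The risk is therefore at least $\lfloor J/2\rfloor\theta/(8J)\ge\theta/24$. ∎
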